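# I.C.A.: pairwise conditions on cumulants without whitening, and their classification under whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real, square, invertible mixtures of independent sources, we ask which cross-cumulants $\langle h_i^p h_j^q\rangle_c$ of pairs of outputs must vanish in order to guarantee separation. Assume that the network is invertible and that the sources have nonzero cumulants at the orders used. We show that whitening is then not needed: for instance, the conditions $\langle h_i^{k-1}h_j\rangle_c=0$ for $i\ne j$, taken at any two orders $k$ that are not both even, are sufficient. When whitening is imposed, we determine all the finite families of pairs $(p,q)$ that guarantee separation for every number of sources.

## 1. Introduction

In Independent Component Analysis (ICA), Blind Source Separation (BSS) of a linear mixture is achieved once the outputs are pairwise independent, provided that at most one source is Gaussian [Comon, 1994][3]. Many algorithms, starting with that of Jutten and Hérault [4], test only finitely many moments or cumulants of each pair of outputs (see also [5]). One would like to know when such a test can be trusted.

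A basic answer is Theorem 1 of [Nadal and Parga, 1997][1, 2]. If the outputs $h_i$ are white, $k\ge3$ is odd, and $\langle h_i^{k-1}h_j\rangle_c=0$ for $i\neq j$, then every source with a nonzero $k$-cumulant has been separated. For even $k$ this fails. Other sets of equations, free of the parity restriction, are given in Theorem 2 of [1] and by Zhu, Cao and Ding [7], following Cao and Liu [6]. More recently Ribot, Seigal and Zwiernik [9, 10], settling a conjecture of Mesters and Zwiernik [8], showed that whitening and the same cross-cumulants identify generic, possibly dependent, sources at any order $k\ge3$. In [10] they also discuss independent sources for both parities.

Whitening is biased by noise of unknown covariance. It can be avoided by using a whole cumulant tensor, or suitable contractions of it, as in Belkin, Rademacher and Voss [11] and Jiang [12]. Pairwise cumulants have also been used without whitening, as estimating equations [13]. The issue there is whether the equations have spurious solutions.

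This paper gives two results on exact cumulants of real square mixtures.

- Whitening can be replaced by $\langle h_i^ph_j^q\rangle_c=d_i\delta_{ij}$ with $d_i\ne0$, and the second condition by $\langle h_i^ph_j^r\rangle_c=0$ for $i\neq j$. Any exponents with $q\ne r$ will do, if and only if they are not all odd (Theorem 1). The theorem of Nadal and Parga is the case $p=q=1$.
- Consider invertible networks and sources with nonzero cumulants at the orders used. Among the finite families of pairwise conditions that include whitening, we characterize those that guarantee separation for every number of sources (Theorem 2). The orders may be mixed, and no genericity or sign assumption is made. The same criterion holds without whitening for families that are connected, in a sense defined below.

The hardest step is the necessity in Theorem 2. It rests on white, unseparated mixtures in which all the cumulants $\langle h_i^ph_j^q\rangle_c$ with $p,q\ge2$ vanish up to any prescribed order (Theorem 3).

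## 2. Pairwise cumulants of a linear mixture

### 2.1. Link between cumulants and entrywise powers

The inputs and outputs are

$$\mathbf S=\mathbf M\boldsymbol\sigma+\boldsymbol\nu,\qquad \mathbf h=\mathbf J\mathbf S. \tag{1}$$

Here $\sigma_1,\dots,\sigma_N$ are independent real sources, $\mathbf M$ and $\mathbf J$ are real $N\times N$ matrices, and $\mathbf M$ is invertible. All the moments we use are assumed finite. The noise $\boldsymbol\nu$ is independent of the sources, and its joint cumulants vanish at the orders under consideration. Thus there is no noise if order 2 is used. Any Gaussian noise is allowed if all orders are at least 3, and any centrally symmetric noise if all orders are odd.

Put $G=\mathbf{JM}$. Source $a$ is *separated* if, for some $i$, the entry $G_{ia}$ is the only nonzero entry of its row and of its column. We say that $\mathbf J$ *separates* if all sources are separated, that is, if $\mathbf J=\mathbf M^{-1}$ up to a permutation and a rescaling of the outputs.

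Let $\lambda_a^{(k)}$ be the $k$-cumulant of $\sigma_a$, and $\Lambda_k=\mathrm{diag}(\lambda^{(k)}_a)$. For $p,q\ge1$, let $C^{p,q}_{ij}=\langle h_i^ph_j^q\rangle_c$ be the joint cumulant of $p$ copies of $h_i$ and $q$ copies of $h_j$. Write $G^{[p]}$ for the matrix with entries $G_{ia}^p$. Multilinearity and independence give

$$C^{p,q}=G^{[p]}\,\Lambda_{p+q}\,(G^{[q]})^T. \tag{2}$$

We have $C^{q,p}=(C^{p,q})^T$. The diagonal entries of $C^{p,q}$ are the $\langle h_i^{p+q}\rangle_c$, so *they depend only on the order $p+q$*. Below, $\mathbf 1$ is the vector of ones.

**Lemma 1** *If $G^{[p]}$ and $\Lambda_{p+q}$ are invertible and $C^{p,q}$ is diagonal, then $C^{p,q}$ is invertible.*

*Proof.* No row of $G$ is zero, so no column of $(G^{[q]})^T$ is zero. By (2), no column of the diagonal matrix $C^{p,q}$ is zero. ∎

### 2.2. Nearly Gaussian sources and spurious solutions

In counterexamples we take $\boldsymbol\nu=0$, and we may choose the signs of the source cumulants freely, by the following standard fact.

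**Lemma 2** *Let $n\ge3$. For every small enough $\eta>0$ and all signs $\epsilon_3,\dots,\epsilon_n$, there is a probability density with mean $0$, variance $1$, and $k$-cumulant $\epsilon_k\eta$ for $3\le k\le n$.*

*Proof.* Add to the normal density a polynomial of degree at most $n$, restricted to $[-1,1]$. The change in the moments of orders $0,\dots,n$ is a linear function of its coefficients. This function is invertible, since its matrix is the Gram matrix of the monomials. As $\eta\to0$ the required moments tend to the Gaussian ones. The required polynomial therefore tends to zero, and the density stays positive. ∎

**Example A.** Let $G=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. When $k=p+q$ is even,

$$C^{p,q}_{12}=C^{p,q}_{21}=2^{-k/2}\big(\lambda_1^{(k)}+(-1)^q\lambda_2^{(k)}\big). \tag{3}$$

This vanishes for odd $p,q$ if the two cumulants are equal, and for even $p,q$ if they are opposite. This is the familiar obstruction at even orders.

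**Example B.** Let $r$ be even, and take seven identically distributed sources with $(r+1)$-cumulant $\lambda\ne0$. Let $P$ be the incidence matrix of the Fano plane. Each row and column has three ones, and $PP^T=2I+\mathbf 1\mathbf 1^T$. Put $G=(1+x)P-x\mathbf 1\mathbf 1^T$, a matrix with entries $1$ and $-x$. Two lines have one common point, each has two further points, and two points lie on neither. Hence

$$C^{1,r}_{ij}=\lambda\,(1-2x+2x^r-2x^{r+1})\qquad(i\ne j).$$

The bracket equals $1$ at $x=0$ and $\frac12\big((3/4)^r-1\big)<0$ at $x=3/4$, so it has a root $x\in(0,3/4)$. For this $x$ the matrix $G$ is invertible: it multiplies $\mathbf 1$ by $3-4x$, and acts as $(1+x)P$ on the invariant subspace $\mathbf 1^\perp$. None of its entries is zero.

Example B shows that whitening cannot simply be deleted from the theorem of Nadal and Parga. We now show what it can be replaced with.

## 3. BSS from conditions on pairwise cross-cumulants

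### 3.1. Conditions which do not require whitening

**Theorem 1** *Let $p,q,r$ be positive integers with $q\ne r$. Suppose that, for every $i,j$,*

$$\left\{\begin{array}{ll}\langle h_i^ph_j^q\rangle_c=d_i\,\delta_{ij}&\text{with } d_i\ne0,\\[2pt] \langle h_i^ph_j^r\rangle_c=0&\text{for } i\ne j.\end{array}\right. \tag{4}$$

*If $p,q,r$ are all odd, suppose also that, for one pair of even positive integers $s,t$ with $s+t\in\{p+q,\,p+r\}$,*

$$\langle h_i^sh_j^t\rangle_c=0\quad\text{for } i\ne j. \tag{5}$$

*Then:*

- *(i) if at most one source has a null cumulant of order $p+r$, $\mathbf J$ separates;*
- *(ii) in all cases, every source with a nonzero cumulant of order $p+r$ is separated.*

By (2), the first line of (4) forces all source cumulants of order $p+q$ to be nonzero. When they are nonzero, every separating $\mathbf J$ satisfies (4) and (5). If $p,q,r$ are all odd, Example A with identically distributed sources shows that (5) cannot be omitted.

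Call a matrix *flat* if it equals $UEW$, where $U,W$ are positive diagonal matrices and $E$ has entries in $\{0,1,-1\}$. Let $|E|$ be the matrix of absolute values. For a flat matrix $G$,

$$G^{[s]}=U^sEW^s\quad(s\text{ odd}),\qquad G^{[s]}=U^s|E|W^s\quad(s\text{ even}). \tag{6}$$

The first step of the proof is a reduction to flat matrices. For $p=q=1$ it amounts to the known description of the eigenvectors of a diagonal tensor [14].

**Lemma 3** *Assume (4), with $q\neq r$. After permuting rows and columns, $G$ is block diagonal with square, possibly empty, blocks $G_1$ and $G_0$. The columns of $G_1$ are those with $\lambda_a^{(p+r)}\ne0$. The block $G_1$ is flat, and $\langle h_i^{p+r}\rangle_c\neq0$ for each of its rows $i$.*

*Proof.* Write $C^{p,q}=D=\mathrm{diag}(d_i)$ and $C^{p,r}=D'=\mathrm{diag}(d_i')$. By (2), $G^{[p]}$ and $\Lambda_{p+q}$ are invertible, and

$$\Lambda_{p+r}(G^{[r]})^T=(G^{[p]})^{-1}D'=\Lambda_{p+q}(G^{[q]})^TD^{-1}D'.$$

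Entry by entry, this reads

$$\lambda_a^{(p+r)}\,G_{ia}^r=\lambda_a^{(p+q)}\,G_{ia}^q\;d_i'/d_i. \tag{7}$$

So, whenever $G_{ia}\ne0$, we have $\lambda_a^{(p+r)}=0$ if and only if $d'_i=0$. This gives the block form, the rows of $G_1$ being those with $d_i'\ne0$. The blocks are square because $G^{[p]}$ has the same zeros as $G$ and is invertible. Finally, (7) shows that every nonzero entry of $G_1$ satisfies

$$|G_{ia}|=\big|d_i'/d_i\big|^{1/(r-q)}\;\big|\lambda_a^{(p+q)}/\lambda_a^{(p+r)}\big|^{1/(r-q)}.$$

Hence $G_1$ is flat. ∎

For white outputs and odd order one could now conclude by positivity, since orthogonal nonnegative vectors have disjoint supports. In general the weights $\lambda_a^{(k)}$ have both signs, and that argument is not available. We count the nonzero entries instead.

**Lemma 4** *Let $G$ be square and flat, and let $t$ be even. If $C^{s,t}$ is diagonal and invertible for some $s\ge1$, then $G$ has exactly one nonzero entry in each row and in each column.*

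*Proof.* Write $G=UEW$ and put $R=E^{[s]}W^{s+t}\Lambda_{s+t}$. By (2) and (6),

$$\Delta:=R\,|E|^T=U^{-s}C^{s,t}U^{-t}$$

is diagonal and invertible. Hence $R$ and $|E|$ are invertible. Since $R_{ia}=0$ whenever $E_{ia}=0$,

$$\Delta_{ii}=\sum_aR_{ia}|E_{ia}|=\sum_aR_{ia}.$$

As $\Delta$ is diagonal, this says that $\Delta\mathbf 1=R\mathbf 1$. Multiplying by $R^{-1}$ gives

$$|E|^T\mathbf 1=\mathbf 1.$$

Each column of $E$ thus has exactly one nonzero entry. No row of the invertible matrix $|E|$ is zero, so $|E|$ is a permutation matrix. ∎

*Proof of Theorem 1.* Apply Lemma 3. All the matrices (2) split into the same two blocks. On the block belonging to $G_1$, both $C^{p,q}$ and $C^{p,r}$ are diagonal and invertible.

If one of $p,q,r$ is even, Lemma 4 applies to $G_1$ with one of these two matrices or its transpose. Otherwise $C^{s,t}$ is diagonal by (5), and it has the same diagonal as $C^{p,q}$ or $C^{p,r}$. It is therefore invertible on this block, and Lemma 4 applies again. This proves (ii).

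In case (i), the block $G_0$ is empty or is a single entry. That entry is nonzero because $G^{[p]}$ is invertible. ∎

As an application, consider the simplest conditions of the Hérault–Jutten kind: decorrelation and $\langle h_i^2h_j\rangle_c=0$. Taking $(p,q,r)=(2,1,2)$, we may use instead

$$\langle h_i^2h_j\rangle_c=0,\qquad\langle h_i^2h_j^2\rangle_c=0\qquad(i\ne j). \tag{8}$$

Suppose that $\mathbf J$ is invertible, that all sources are skewed, and that at most one has a null fourth cumulant. Lemma 1, applied to $C^{1,2}$, gives $d_i\neq0$, so (8) implies separation. The number of equations is still $3N(N-1)/2$, but the guarantee now holds in Gaussian noise of arbitrary unknown covariance. Likewise $(p,q,r)=(1,2,4)$ uses only orders 3 and 5, and allows any centrally symmetric noise.

For $p=q=1$ and $s=2$, condition (5) is a remedy for even orders in the spirit of [6, 7] and of Theorem 2 of [1]. We claim no novelty for that special case.

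### 3.2. Classification of the sufficient families

A *type* is an unordered pair $\{p,q\}$ of positive integers, possibly equal. These are its *exponents*, and $p+q$ is its *order*. A finite nonempty family $\mathcal F$ of types defines the conditions

$$\langle h_i^ph_j^q\rangle_c=0\qquad\text{for all } \{p,q\}\in\mathcal F\text{ and all } i\ne j. \tag{9}$$

Up to a rescaling of the outputs, the type $\{1,1\}$ is whitening.

We call $\mathcal F$ *sufficient* if (9) implies separation for every $N$, all invertible $\mathbf M$ and $\mathbf J$, and all sources whose cumulants are nonzero at the orders occurring in $\mathcal F$. We call $\mathcal F$ *connected* if any two of its types are joined by a chain of types of $\mathcal F$ in which consecutive ones share an exponent.

Consider the following two properties.

- **(a)** For some $k$, $\mathcal F$ contains $\{1,k-1\}$, and some type of order $k$ in $\mathcal F$ shares an exponent with another type of $\mathcal F$.
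- **(b)** $\mathcal F$ contains a type of odd order, or it contains two types of the same order, one with odd exponents and one with even exponents.

**Theorem 2** *Every finite family satisfying (a) and (b) is sufficient. Moreover:*

- *(i) a finite family containing $\{1,1\}$ is sufficient if and only if it contains $\{1,r\}$ for some $r\ge2$ and satisfies (b);*
- *(ii) a finite connected family is sufficient if and only if it has at least two types, has $1$ among its exponents, and satisfies (b).*

The necessity uses Theorem 3, which is proved independently in Section 3.3.

*Proof.* Assume (a), (b) and (9). By Lemma 1, $C^{1,k-1}$ is invertible. All types of order $k$ have the same diagonal, so those in $\mathcal F$ have invertible matrices. By (a), $\mathcal F$ contains a type $\{p,q\}$ of order $k$ and a type $\{p,r\}$ with $r\ne q$. Thus (4) holds. No source cumulant of order $p+r$ is null, so $G$ is flat by Lemma 3.

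Since $G$ is invertible, (6) shows that $G^{[s]}$ is invertible for every odd $s$. By Lemma 1, every type of $\mathcal F$ with an odd exponent has an invertible matrix. By (b), some type of $\mathcal F$ with an even exponent either has an odd exponent too, or has the same order as a type of $\mathcal F$ with odd exponents. In both cases its matrix is invertible, and Lemma 4 gives separation.

For the families in (i) and (ii), the stated conditions are equivalent to (a) and (b). It remains to show that they are necessary.

Suppose that (b) fails. Then all orders in $\mathcal F$ are even, and at each order all exponents have the same parity. By Lemma 2, choose two sources of unit variance whose nonzero cumulants are equal at the orders with odd exponents, and opposite at the orders with even exponents. By (3), Example A satisfies (9) without separating. So (b) is necessary for every family.

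Suppose next that every type of $\mathcal F$, except possibly $\{1,1\}$, has both exponents at least $2$. Then Theorem 3 gives a solution of (9) which does not separate. This completes (i), and shows that the exponent $1$ is needed in (ii).

The only case left in (ii) is that of a single type $\{1,r\}$. If $r$ is odd, (b) fails. If $r$ is even, Example B applies. ∎

Two special cases locate the theorem of Nadal and Parga in this classification.

**Corollary**

- *(i) Whitening, together with a set of types of one order $k\ge3$, is sufficient if and only if the set contains $\{1,k-1\}$ and, when $k$ is even, a type with even exponents.*
- *(ii) The types $\{1,k-1\}$, with $k$ in a finite set of orders, are sufficient if and only if that set has at least two elements and contains an odd number.*

So, for odd $k$, the choice made in [1] is the only minimal one. For instance, whitening and $\langle h_i^3h_j^2\rangle_c=0$ do not suffice. For even $k$ there are exactly $\lfloor k/4\rfloor$ minimal choices. In part (ii), order 2 plays no special role.

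### 3.3. Mixtures which escape all exponents larger than one

**Theorem 3** *For every $n\ge4$ there exist $N$, independent sources of unit variance with nonzero cumulants of orders $3,\dots,n$, and an orthogonal $N\times N$ matrix $G$, such that the white outputs $\mathbf h=G\boldsymbol\sigma$ satisfy*

$$\langle h_i^ph_j^q\rangle_c=0\qquad\text{for all } i,j\text{ and all } p,q\ge2\text{ with } p+q\le n. \tag{10}$$

*No output is proportional to a source.*

We deliberately include $i=j$ in (10). Entrywise powers commute with Kronecker products, and a Kronecker product vanishes as soon as one factor does. This will let us treat the types one at a time. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. Let $H$ be the third Kronecker power of the matrix in Example A. It is orthogonal, of size 8, with entries $\pm8^{-1/2}$.

**Lemma 5** *For every $k\ge2$ there are an orthogonal $8\times8$ matrix $B_k$ and a vector $\mu_k\in\{\pm1\}^8$ with $B_k^{[k]}\mu_k=0$. For odd $k$ one can take $\mu_k=\mathbf 1$.*

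*Proof.* For even $k$, take $B_k=H$ and any $\mu_k$ with zero sum.

For odd $k$, consider the circulant matrix with first row

$$v_\theta(x)=\frac18\Big[1-(-1)^x+2\sum_{l=1}^3\cos\Big(\frac{\pi lx}4+\theta\Big)\Big],\qquad x\in\mathbb Z/8\mathbb Z.$$

The discrete Fourier transform of $v_\theta$ takes the values $1$, $-1$ and $e^{\pm\mathrm i\theta}$, so this real matrix is orthogonal. We have $v_0(x)=\delta_{x,0}-(-1)^x/4$ and $v_\pi(x)=1/4-\delta_{x,0}$. Since $k\ge3$,

$$\sum_xv_0(x)^k=\frac{3^k+1}{4^k}>0,\qquad\sum_xv_\pi(x)^k=\frac{7-3^k}{4^k}<0.$$

The sum therefore vanishes for some $\theta$. It is the same for all rows. ∎

**Lemma 6** *For all $p,q\ge2$ there are orthogonal matrices $A,A'$ and a sign matrix $Y$, all of the same size, with*

$$A^{[p]}\,Y\,(A'^{[q]})^T=0. \tag{11}$$

*Proof.* If $q$ is even, take $A=B_p$, $Y=\mathrm{diag}(\mu_p)$ and $A'=H$. Then (11) holds because $H^{[q]}$ has constant entries. If $p$ is even, exchange the roles of $p$ and $q$ and transpose.

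Let now $p,q$ be odd. We take $Y=I$, and arrange that the rows of $A^{[p]}$ and of $A'^{[q]}$ have disjoint Fourier supports.

Let $\mathbb F$ be the field with 8 elements, let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace, and let $m=36$. Columns are indexed by $\mathbb F^m$, so rows are real functions on $\mathbb F^m$. The characters

$$\chi_\xi(x)=(-1)^{\mathrm{Tr}(\xi\cdot x)},\qquad\xi\in\mathbb F^m,$$

form an orthogonal basis of these functions. For $L\subset\mathbb F^m$, let $V(L)$ be the span of the $\chi_\xi$ with $\xi\in L$. Put $\Omega=(\mathbb F\setminus\{0\})^m$.

Index the columns of $B_p$ and $B_q$ by $\mathbb F$. Each row of $B_p^{[p]}$ or $B_q^{[q]}$ has zero sum. It is thus a combination of the functions $y\mapsto(-1)^{\mathrm{Tr}(cy)}$ with $c\ne0$.

*The matrix $A'$.* Take $A'=B_q^{\otimes m}$. By the last remark, every row of $A'^{[q]}$ lies in $V(\Omega)$.

*Disjoint lines.* We choose, for each $\xi\in\Omega$, an affine line $L_\xi=\xi+\mathbb Fe_\xi$ with $e_\xi\neq0$, so that these lines are pairwise disjoint and $L_\xi\cap\Omega=\{\xi\}$.

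Treat the points of $\Omega$ in turn. The current point $\xi$ lies on no earlier line. Its line must avoid the earlier lines and the other points of $\Omega$, which together contain fewer than $8\cdot7^m$ points. Each of these points excludes exactly one of the $(8^m-1)/7$ lines through $\xi$. Since $(8/7)^6>2$, we have $8^m>64\cdot7^m$, and so $(8^m-1)/7>8\cdot7^m$. A line is therefore always available.

*The matrix $A$.* For each $\xi\in\Omega$ and each row $b$ of $B_p$, put

$$f_{\xi,b}(x)=8^{-(m-1)/2}\,\chi_\xi(x)\,b(e_\xi\cdot x).$$

The linear form $e_\xi\cdot x$ takes each value $8^{m-1}$ times, so for fixed $\xi$ these eight functions are orthonormal. The identity

$$\chi_\xi(x)\,(-1)^{\mathrm{Tr}(c\,e_\xi\cdot x)}=\chi_{\xi+ce_\xi}(x) \tag{12}$$

shows that they lie in $V(L_\xi)$, so they are a basis of it. Take as rows of $A$ all the $f_{\xi,b}$, together with the $8^{-m/2}\chi_\zeta$ for the points $\zeta$ lying on none of the lines. Since the lines are disjoint, $A$ is a square orthogonal matrix.

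As $p$ is odd, $f_{\xi,b}^{\,p}$ is proportional to $\chi_\xi(x)\,b(e_\xi\cdot x)^p$. The expansion of $b^p$ involves only $c\ne0$. By (12), $f_{\xi,b}^{\,p}$ lies in $V(L_\xi\setminus\{\xi\})$, which is orthogonal to $V(\Omega)$. For the other rows, $\chi_\zeta^p=\chi_\zeta$ and $\zeta\notin\Omega$. Every row of $A^{[p]}$ is thus orthogonal to $V(\Omega)$, which proves (11). ∎

We next merge $A$ and $A'$ into a single matrix. We use the block product that Diţă [15] used for complex Hadamard matrices.

**Lemma 7** *For all $p,q\ge2$ there are an orthogonal matrix $O$ and a sign matrix $Z$ with $O^{[p]}Z(O^{[q]})^T=0$.*

*Proof.* Take $A,A',Y$ from Lemma 6, and $B=B_{p+q}$, $\mu=\mu_{p+q}$ from Lemma 5. For $j=1,\dots,8$, let $A_j$ be the Kronecker product of eight factors, with $A$ in position $j$ and $A'$ elsewhere. Let $O$ be the block matrix whose $(j,l)$ block is $B_{jl}A_j$. It is orthogonal, because

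$$O=\mathrm{diag}(A_1,\dots,A_8)\,(B\otimes I).$$

Put $Z=\mathrm{diag}(\mu)\otimes Y^{\otimes8}$. The $(j,j')$ block of $O^{[p]}Z(O^{[q]})^T$ is

$$\Big(\sum_{l=1}^8\mu(l)\,B_{jl}^pB_{j'l}^q\Big)\;A_j^{[p]}\,Y^{\otimes8}\,(A_{j'}^{[q]})^T.$$

If $j=j'$, the scalar factor vanishes by Lemma 5. If $j\ne j'$, the matrix factor is a Kronecker product whose $j$-th factor is the left side of (11), so it vanishes. ∎

*Proof of Theorem 3.* For each pair $p,q\ge2$ with $p+q\le n$, take $O_{p,q}$ and $Z_{p,q}$ from Lemma 7. Let $G$ be the Kronecker product of all the $O_{p,q}$, and let $Z$ be that of the $Z_{p,q}$, in the same order. Then $G$ is orthogonal and $Z$ is a sign matrix. For each pair we have $G^{[p]}Z(G^{[q]})^T=0$, since the factor belonging to that pair is zero.

By Lemma 2, choose independent sources of unit variance with $\Lambda_k=\eta Z$ for $3\le k\le n$, where $\eta>0$. Formula (2) gives (10). In particular, every output has a null fourth cumulant. No source does, so no output is proportional to a source. ∎

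## 4. Conclusion

The theorem of Nadal and Parga is one case of a general rule for real square mixtures. Take two distinct pairwise cumulant types that share an exponent, with exponents not all odd. If both matrices are diagonal and one is invertible, then every source with a nonzero cumulant at the other order is separated. When both orders are at least 3, this gives at most $2N(N-1)$ equations that guarantee BSS in unknown Gaussian noise.

For finite families that contain whitening, or are connected, Theorem 2 decides exactly which ones are sufficient for every $N$. Two questions remain open. First, the dimension in Theorem 3 is very large, and a family that is not sufficient may still work for small $N$. Second, without whitening we have not decided the disconnected families that contain the exponent $1$ and satisfy (b) but not (a). The simplest of these consists of the two fourth-order types $\{1,3\}$ and $\{2,2\}$.
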